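# A SHORT PROOF OF THE ACCURACY BOUNDS FOR RECURSIVELY COMPUTED DOMINANT SINGULAR SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chahlaoui, Gallivan, and Van Dooren bounded the angles between the dominant singular subspaces of a matrix and the approximations that their recursive algorithm produces in exact arithmetic. We prove their theorem by taking norms in two block rows of the singular vector equations. No perturbation theorem for subspaces is used, and no equation or system of inequalities has to be solved. The proof gives the stated constants under a weaker hypothesis, namely, that the 2-norm of the residual is below the smallest retained singular value. The inequalities are strict when the residual is nonzero.

**Key words.** singular value decomposition, dominant subspace, canonical angles, incremental algorithm

**AMS subject classifications.** 15A18, 15A42, 65F15

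## 1. Introduction.

When the columns of a real $m\times n$ matrix $A$ arrive one at a time and cannot all be stored, its dominant singular subspaces of dimension $k<\min(m,n)$ have to be estimated from a running rank $k$ approximation. One then wants to know how far these estimates are from the true subspaces. Chahlaoui, Gallivan, and Van Dooren [2] answered this for their recursive algorithm. In suitable orthonormal bases, the matrix and its approximation are

$$
M=\begin{bmatrix}\hat\Sigma&A_{1,2}\\0&A_{2,2}\end{bmatrix},\qquad
\hat M=\begin{bmatrix}\hat\Sigma&0\\0&0\end{bmatrix},
\tag{1.1}
$$

where $\hat\Sigma=\mathrm{diag}\{\hat\sigma_1,\dots,\hat\sigma_k\}$ and $\hat\sigma_1\ge\dots\ge\hat\sigma_k\ge 0$. Put

$$
B\doteq\begin{bmatrix}A_{1,2}\\A_{2,2}\end{bmatrix},\qquad \mu\doteq\|B\|_2 .
$$

Let $\theta_k$ be the largest canonical angle between the $k$-dimensional dominant left singular subspaces of $M$ and $\hat M$, and let $\phi_k$ be the corresponding angle on the right. The main accuracy result of that paper [2, Theorem 4.2] states that

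$$
\tan\theta_k<\frac{\mu^2}{\hat\sigma_k^2-2\mu^2}\qquad\text{if}\quad \mu<\frac{\hat\sigma_k}{\sqrt3},
\tag{1.2}
$$

$$
\tan\phi_k<\frac{\mu\|M\|_2}{\hat\sigma_k^2-\mu^2}\qquad\text{if}\quad \mu<\frac{7\hat\sigma_k^2}{16\|A\|_2},
\tag{1.3}
$$

and that the same angles separate the subspaces of $A$ from the computed ones. Here $\mu>0$ is understood, since for $\mu=0$ both sides of each bound vanish.

The proof in [2] forms $MM^T$ and $M^TM$, applies to each an invariant subspace theorem from [10], and estimates the blocks that enter its hypotheses. That theorem in turn rests on solving a quadratic matrix equation. As printed, the argument yields twice the right-hand side of (1.3).

A shorter approach is available from the analysis of block triangular matrices; see Fierro and Bunch [7], Chandrasekaran and Ipsen [3], and, in a more general setting, Nakatsukasa [9, section 6]. This is the work closest to ours, and the use of block rows of the singular vector equations comes from there. For (1.1), that approach gives the coupled inequalities

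$$
\hat\sigma_k\sin\phi_k\le\|A_{1,2}\|_2+\|A_{2,2}\|_2\sin\theta_k,\qquad
\hat\sigma_k\sin\theta_k\le\|A_{2,2}\|_2\sin\phi_k .
\tag{1.4}
$$

One eliminates an unknown and divides by the gap $\hat\sigma_k^2-\|A_{2,2}\|_2^2$. After both blocks are bounded by $\mu$, the outcome is $\sin\phi_k\le\mu\hat\sigma_k/(\hat\sigma_k^2-\mu^2)$. This controls only the sine, so (1.3) needs a further estimate when $\|M\|_2$ is close to $\hat\sigma_k$. Cai and Zhang [1, Proposition 1] have a sine bound of the same type, which Lyu and Wang [8] rederive from a Hadamard product formula.

In this paper we leave the block column $B$ in one piece. The first inequality of (1.4) is then replaced by $\hat\sigma_k\sin\phi_k\le\mu$, and the coupling disappears. This inequality is not new either: it is a degenerate case of Wedin's theorem [11] and a familiar residual bound (see [6] and [5, section 5]). Our contribution is the observation that it and the second inequality of (1.4), each of which takes one line, give the whole theorem with its stated constants. We use only the singular value decomposition and the monotonicity of eigenvalues of symmetric matrices. All computations are assumed exact; the separate round-off analysis of [2, section 6] is not considered.

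Section 2 recalls the algorithm and derives the form (1.1), and section 3 proves the bounds. Section 4, which is not needed for the proof, examines how tight they are.

## 2. The recursive decomposition.

The algorithm starts from a QR factorization $A(:,1\colon k)=Q_{(k)}R_{(k)}$ and from $V_{(k)}=I_k$. For $i=k+1,\dots,n$ it appends the column $a_i$ of $A$ and finds an orthogonal matrix $G_v$ such that

$$
\begin{bmatrix}Q_{(i-1)}R_{(i-1)}&a_i\end{bmatrix}G_v=\begin{bmatrix}Q_{(i)}R_{(i)}&\mu_iq_i\end{bmatrix}.
\tag{2.1}
$$

Here $[\,Q_{(i)}\ \ q_i\,]$ has orthonormal columns, $R_{(i)}$ is $k\times k$, and $\mu_i$ is the smallest singular value of the matrix in (2.1). The last column is dropped, and $V_{(i)}$ is taken to be the first $k$ columns of $\mathrm{diag}\{V_{(i-1)},1\}\,G_v$. By induction on $i$, the first $k$ columns of (2.1) give

$$
A(:,1\colon i)\,V_{(i)}=Q_{(i)}R_{(i)},\qquad V_{(i)}^TV_{(i)}=I_k .
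\tag{2.2}
$$

The final approximation is $\hat A\doteq Q_{(n)}R_{(n)}V_{(n)}^T$. Take a singular value decomposition $R_{(n)}=\hat U\hat\Sigma\hat V^T$, and complete $Q_{(n)}\hat U$ and $V_{(n)}\hat V$ to square orthogonal matrices $Y$ and $Z$. By (2.2) we have $A\,(V_{(n)}\hat V)=(Q_{(n)}\hat U)\,\hat\Sigma$, and hence

$$
Y^TAZ=M,\qquad Y^T\hat AZ=\hat M,
\tag{2.3}
$$

with $M$ and $\hat M$ as in (1.1). Orthogonal changes of basis preserve norms and angles. Thus $\|A\|_2=\|M\|_2$ and $\mu=\|A-\hat A\|_2$, and $\theta_k,\phi_k$ are also the angles between the dominant subspaces of $A$ and $\hat A$. The same reduction applies after any step $i>k$, with $A(:,1\colon i)$ in place of $A$.

## 3. Accuracy bounds.

Let $M$ be any matrix of the form (1.1), with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and assume that

$$
r\doteq\mu/\hat\sigma_k<1,\qquad \hat\sigma_k>0 .
$$

Since $MM^T=\hat M\hat M^T+BB^T$, monotonicity of eigenvalues gives $\sigma_k\ge\hat\sigma_k$. Also $\|Mx\|_2\le\mu\|x\|_2$ whenever the first $k$ entries of $x$ vanish, so $\sigma_{k+1}\le\mu<\sigma_k$ and the dominant subspaces are well defined.

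Collect the $k$ leading singular vectors of $M$ in $U$ and $V$, so that

$$
M^TU=V\Sigma,\qquad MV=U\Sigma,\qquad \Sigma=\mathrm{diag}\{\sigma_1,\dots,\sigma_k\}.
\tag{3.1}
$$

Partition $U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$ and $V=\left[\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right]$ with $U_1,V_1$ of order $k$. The dominant subspaces of $\hat M$ are spanned by the first $k$ coordinate vectors, so $\cos\theta_k$ is by definition the smallest singular value of $U_1$. As $U_2^TU_2=I_k-U_1^TU_1$, we have $\sin\theta_k=\|U_2\|_2$. Likewise $\sin\phi_k=\|V_2\|_2$.

The lower block rows of the two equations (3.1) read

$$
V_2=B^TU\,\Sigma^{-1},\qquad U_2=A_{2,2}V_2\,\Sigma^{-1}.
$$

We have $\|U\|_2=1$, $\|A_{2,2}\|_2\le\|B\|_2=\mu$, and $\|\Sigma^{-1}\|_2\le1/\hat\sigma_k$. Taking norms therefore gives

$$
\sin\phi_k\le r,\qquad \sin\theta_k\le r\sin\phi_k\le r^2 .
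\tag{3.2}
$$

If $\mu>0$, both cosines are at least $\sqrt{1-r^2}>1-r^2$. Dividing (3.2) by them, we obtain

$$
\tan\theta_k<\frac{r^2}{1-r^2}=\frac{\mu^2}{\hat\sigma_k^2-\mu^2},\qquad
\tan\phi_k<\frac{r}{1-r^2}=\frac{\mu\,\hat\sigma_k}{\hat\sigma_k^2-\mu^2}.
\tag{3.3}
$$

It remains to compare this with (1.2) and (1.3). Because $\hat\sigma_k\le\|M\|_2=\|A\|_2$, each of their hypotheses implies $\mu<\hat\sigma_k$. The first bound in (3.3) gives (1.2), whose denominator is positive and smaller. The second gives (1.3), whose numerator is at least as large. Together with (2.3), this proves the following theorem, which contains [2, Theorem 4.2].

**THEOREM 3.1.** *Let $M$ and $\hat M$ be as in (1.1), with $\mu<\hat\sigma_k$. Then*

$$
\sin\theta_k\le\frac{\mu^2}{\hat\sigma_k^2},\qquad \sin\phi_k\le\frac{\mu}{\hat\sigma_k}.
$$

*If $\mu>0$, then (3.3) holds, and so do (1.2) and (1.3) under their respective hypotheses. If $\mu=0$, both angles are zero. When $M$ and $\hat M$ come from the recursion through (2.3), $\theta_k$ and $\phi_k$ are the largest canonical angles between the dominant left and right singular subspaces, respectively, of $A$ and $Q_{(n)}R_{(n)}V_{(n)}^T$.*

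**REMARK 3.1.** The recursion does not compute $\mu$, but it does provide an upper bound. Taking Frobenius norms in (2.1) and summing over $i$ gives $\|A\|_F^2=\|R_{(n)}\|_F^2+\sum_{i>k}\mu_i^2$. By (2.3), it follows that

$$
\mu^2\le\|B\|_F^2=\sum_{i>k}\mu_i^2\doteq\tau^2,
$$

as was noted in [2]. Hence (3.2) and (3.3) remain true with $\tau$ in place of $\mu$ whenever $0<\tau<\hat\sigma_k$. The practical estimates (4.15) and (4.16) of [2] use $\max_i\mu_i$ instead. That substitution is heuristic, and we make no claim about it.

## 4. Tightness of the bounds.

The bound on the left angle can be improved by a factor close to 2 when $r$ is small. The device is the usual one of centering the spectrum of the perturbation, as in [4].

**THEOREM 4.1.** *If $\mu<\hat\sigma_k$ and $r=\mu/\hat\sigma_k$, then $\sin\theta_k\le r^2/(2-r^2)$.*

*Proof.* Let $J=[\,0\ \ I_{m-k}\,]$, so that $JU=U_2$ and $J\hat M=0$. From $MM^TU=U\Sigma^2$ we get $U_2\Sigma^2=JBB^TU$, and thus

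$$
U_2\left(\Sigma^2-\tfrac{\mu^2}{2}I_k\right)=J\left(BB^T-\tfrac{\mu^2}{2}I_m\right)U .
$$

The eigenvalues of $BB^T$ lie in $[0,\mu^2]$, so the right-hand side has norm at most $\mu^2/2$. The diagonal factor on the left has entries at least $\hat\sigma_k^2-\mu^2/2>0$. Hence $\|U_2\|_2\le\mu^2/(2\hat\sigma_k^2-\mu^2)$. $\square$

Two examples with $k=1$, $\hat\sigma_1=1$, and $\mu=r\in(0,1)$ show what room is left:

$$
M'=\begin{bmatrix}1&r\\0&0\end{bmatrix},\qquad
M''=\begin{bmatrix}1&r/\sqrt2\\0&r/\sqrt2\end{bmatrix}.
$$

The dominant right singular vector of $M'$ is proportional to $[\,1\ \ r\,]^T$, so $\tan\phi_1=r$. For $M''$, the diagonal entries of $M''M''^T$ differ by $1$ and the off-diagonal entry is $r^2/2$, so $\tan2\theta_1=r^2$. Over the class of all matrices (1.1), the bounds $\sin\phi_k\le r$ and $\sin\theta_k\le r^2/(2-r^2)$ are therefore attained to leading order as $r\to0$.

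## 5. Conclusions.

The accuracy theorem of [2] follows from two block rows of the singular vector equations, provided the residual block column is not split. In exact arithmetic, and with $r=\mu/\hat\sigma_k<1$, we obtained the following:

- The right and left angles have sines at most $r$ and $r^2$. For a nonzero residual, this implies both strict bounds of [2] with their stated constants.
- The left bound improves to $r^2/(2-r^2)$. For general matrices of the form (1.1), this bound and the right bound are sharp to leading order in $r$.
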